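# When Wasserstein GAN Performs Empirical PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Suh showed that Wasserstein GAN (WGAN) with a rank-$r$ linear generator performs Principal Component Analysis (PCA) on Gaussian data in the population limit. They conjectured that with $n$ samples it returns the empirical PCA solution. We analyze the finite-sample optimization over all 1-Lipschitz discriminators, for every fixed $r$ and every data dimension $d$ from $r+5$ to a small multiple of $n$. For fixed $d$ the conjecture is false: the learned subspace is asymptotically normal with a strictly larger variance than that of PCA. When $d\to\infty$, however slowly, we find the solution to first order. It is empirical PCA with all $r$ eigenvalues lowered by one explicit amount, which has order $n^{-2/r}$ for $r\ge5$ and is negligible for $r\le4$. Consequently, WGAN is asymptotically equivalent to empirical PCA if and only if $d/\max(1,n^{1-4/r})\to\infty$.

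## I. Introduction

Generative Adversarial Networks (GANs) [1] fit a generator by minimizing a discrepancy between real and generated data, and many discrepancies are in use. One way to compare them is to choose a model in which the right answer is known. The standard choice is Gaussian data in $\mathbb R^d$ with a linear generator of latent dimension $r<d$ [3]. There the benchmark is the $r$-PCA of the covariance matrix.

Cho and Suh [4] proved that WGAN [2] meets this benchmark with infinitely many samples. Whether WGAN is a statistically optimal architecture, though, is a question about finitely many samples. On the basis of simulations, they conjectured that WGAN then returns the *empirical* PCA solution. Earlier theory suggests the opposite. The empirical distribution is at Wasserstein distance of order $n^{-1/d}$ from the truth, and it was argued in [3], for the second-order distance, that the discriminator has to be constrained to avoid this curse of dimensionality.

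Our first result disproves the conjecture. For fixed $d$, WGAN learns the principal subspace at the rate $n^{-1/2}$, whatever $r$ is, but with an explicit loss of efficiency.

Our main result shows that a large data dimension removes this loss. If $d\to\infty$, the covariance matrices generated by WGAN and by empirical PCA satisfy
$$
\hat K_{\rm W}=\hat K_{\rm P}-\tau_n\hat P+o_P\big(\sqrt{d/n}+n^{-2/r}\big).
$$
Here $\hat P$ projects onto the empirical principal subspace. The shift $\tau_n$ is an explicit multiple of $n^{-2/r}$ for $r\ge5$, and is zero otherwise. Since the error of PCA itself has order $\sqrt{d/n}$, the conjecture holds to first order exactly when $d\gg\max(1,n^{1-4/r})$.

The difficulty is that the objective contains a random matching cost of order $n^{-2/r}$. Comparing objective values therefore locates the generator only to within $n^{-1/r}$. Moreover, each sample enters the matching with a weight set by its distance to the generator's range, so the optimality condition is not an equation between covariance matrices. We recover such an equation by Gaussian integration by parts in one sample at a time.

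**Related work:** For the second-order distance, Feizi et al. [3] obtain empirical PCA by restricting the discriminator to quadratic functions. They and Zhu, Jiao and Tse [6] show that the unrestricted full-rank problem needs exponentially many samples in $d$. Schreuder, Brunel and Dalalyan [7] obtain the rate $n^{-1/r}$ for data with $r$-dimensional support. Hundrieser, Staudt and Munk [8] show that the *value* of an empirical transport problem adapts to the simpler of its two measures. Neither result gives the rate of the minimizer for full-dimensional data. Bernton et al. [9] derive limit laws for minimum $W_1$ estimators in dimension one and leave higher dimensions open. Soft-thresholded PCA has been obtained from explicit regularization, by entropy in [10] and by a penalized quadratic discriminator in [11]. Here it comes from sampling alone. The link between WGAN and the $R_1$-PCA of Ding et al. [5], with which our proof begins, is due to [4].

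## II. GAN Architecture

The real samples $Y_1,\dots,Y_n$ are i.i.d. $\mathcal N(0,K)$ in $\mathbb R^d$, with empirical distribution $\mathbb P_n$. A generator $G\in\mathbb R^{d\times r}$ maps $X\sim\mathcal N(0,I_r)$ to $GX$. The discriminator ranges over all 1-Lipschitz functions, so WGAN returns
$$
\hat K_{\rm W}=\hat G\hat G^T,\qquad \hat G\in\arg\min_G W_1\big(\mathbb P_n,\mathcal N(0,GG^T)\big).
$$
The objective is continuous and coercive. Our results hold for every measurable choice of minimizer.

We fix $r\ge1$ and $\kappa>1$ and let $n\to\infty$. Both $d$ and $K$ may depend on $n$. Writing $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $K$, we assume
$$
\kappa^{-1}\le\lambda_d\le\lambda_1\le\kappa,\qquad \lambda_r-\lambda_{r+1}\ge\kappa^{-1},\qquad r+5\le d\le c_0n, \tag{1}
$$
where $c_0=c_0(r,\kappa)>0$ is small. We work in an eigenbasis of $K$. Thus $Y=(Z,V)$ with $Z\sim\mathcal N(0,\Lambda)$, $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_r)$, and $V$ independent of $Z$. The coordinates of $V$ are indexed by $k=r+1,\dots,d$.

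We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. Matrix remainders are measured in $|\cdot|$. The constants $c,C$, and those hidden in $\lesssim$, depend only on $r$, $\kappa$ and any fixed exponents. Finally,
$$
\delta=\sqrt{d/n},\qquad \rho=\delta+n^{-2/r},\qquad s=\max(r,3),\qquad \varepsilon=n^{-1/s}.
$$

## III. Empirical PCA

Let $\bar K=\frac1n\sum_iY_iY_i^T$, with upper left $r\times r$ block $\bar\Lambda$. Let $P$ and $\hat P$ project onto the top $r$ eigenvectors of $K$ and $\bar K$. The population and empirical PCA solutions are $K_r=PKP$ and $\hat K_{\rm P}=\hat P\bar K\hat P$.

We have $\|\bar K-K\|=O_P(\delta)$. If $d\to\infty$, then $\|\bar K-K\|\lesssim\delta$ with probability tending to one [16]. First-order perturbation theory [17] gives
$$
\hat K_{\rm P}=\begin{pmatrix}\bar\Lambda&\Lambda B_{\rm P}^T\\ B_{\rm P}\Lambda&0\end{pmatrix}+O(\|\bar K-K\|^2),\qquad (B_{\rm P})_{kj}=\frac{\bar K_{kj}}{\lambda_j-\lambda_k}\quad(j\le r<k). \tag{2}
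$$
The remainder has rank at most $3r$, so its two norms are comparable. For small $c_0$, it follows that $|\hat K_{\rm P}-K_r|$ has exact order $\delta$ in probability.

We will also use the curvature inequality [18]. For every rank-$r$ orthogonal projector $P'$,
$$
{\rm tr}\,K(P-P')\ge\tfrac12(\lambda_r-\lambda_{r+1})|P-P'|^2. \tag{3}
$$
The same holds for $\bar K$ and $\hat P$, with the gap of $\bar K$.

## IV. Wasserstein GAN

For $r\ge5$, let $\mathsf c_r=\lim_n n^{2/r}\,\mathbb E W_2^2(U_n,U)$, where $U$ is uniform on $[0,1]^r$ and $U_n$ is its empirical measure. This limit exists and is positive [13, Theorem 2(i)]. Define
$$
\tau_n=\frac{2\pi\,\mathsf c_r}{r}\Big(\frac r{r-2}\Big)^{r/2}(\lambda_1\cdots\lambda_r)^{1/r}\,n^{-2/r}\quad(r\ge5),\qquad \tau_n=0\quad(r\le4).
$$

**Theorem 1.** *Assume (1) and $d\to\infty$. Then*
$$
\hat K_{\rm W}=\hat K_{\rm P}-\tau_n\hat P+o_P\big(\sqrt{d/n}+n^{-2/r}\big).
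$$

**Theorem 2.** *Assume (1) with $d$ and $K$ fixed. Then $|\hat K_{\rm W}-K_r|=O_P(n^{-1/2}+n^{-2/r})$. For $j\le r<k$, put*
$$
\sigma_{kj}^2=\frac{\lambda_j^3\lambda_k}{(\lambda_j-\lambda_k)^2},\qquad \nu_k=\frac{\lambda_k\,\mathbb E[V_k^2/|V|^2]}{(\mathbb E[V_k^2/|V|])^2}>1 .
$$
*For each of the matrices $\sqrt n\hat K_{\rm W}$, $\sqrt n\hat K_{\rm P}$ and $\sqrt n(\hat K_{\rm W}-\hat K_{\rm P})$, these $(k,j)$ entries converge to independent centered normal variables. The variances are $\nu_k\sigma_{kj}^2$, $\sigma_{kj}^2$ and $(\nu_k-1)\sigma_{kj}^2$, respectively. In particular, $\Pr(\hat K_{\rm W}=\hat K_{\rm P})\to0$. If $r\le3$, the two diagonal blocks of $\hat K_{\rm W}-\hat K_{\rm P}$ are $o_P(n^{-1/2})$.*

**Corollary 1.** *Under (1),*
$$
\frac{|\hat K_{\rm W}-\hat K_{\rm P}|}{|\hat K_{\rm P}-K_r|}\xrightarrow{P}0\qquad\Longleftrightarrow\qquad \frac{d}{\max(1,n^{1-4/r})}\to\infty .
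$$

*Proof of Theorems 1 and 2 and Corollary 1.* There are four parts:

- (a) We split the objective into an $R_1$-PCA term and a matching term.
- (b) We show that the first term determines the subspace.
- (c) We show that the second term determines the covariance within that subspace.
- (d) We compare the outcome with (2).

**(a) Splitting the objective.** Let $b=\mathbb E|V|\asymp\sqrt d$, and call $\omega=|V|/b$ the *mark* of $Y$. Then $\mathbb E\omega=1$, and $\omega-1$ is sub-Gaussian with variance proxy $C/d$. The chi-square small-ball bound and $d-r\ge5$ give
$$
\Pr(\omega<t)\le(Ct)^{d-r},\qquad \mathbb E\,\omega^{-4}\lesssim1. \tag{4}
$$
Put $T=(\frac1n\sum_i\omega_i^{-4})^{1/4}$, so that $\mathbb ET^4\lesssim1$.

For $u\in\mathbb R^r$, define
$$
D=\sqrt{\omega^2+|u|^2/b^2},\qquad \ell(u,\omega)=b^2(D-\omega),\qquad g=u/D.
$$
Direct calculation gives
$$
\begin{gathered}
\ell=\frac{|u|^2}{D+\omega}\le\min\Big(\frac{|u|^2}{2\omega},\,b|u|\Big),\qquad \omega\le D\le\omega+\frac{|u|}b,\qquad |g|\le b,\\
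\nabla_u\ell=g,\qquad \nabla_u^2\ell\preceq \frac I\omega,\qquad \partial_\omega\ell=-\frac\ell D,\qquad |g|^2+\Big(\frac{\ell}{bD}\Big)^2=\frac{2\ell}D .
\end{gathered}\tag{5}
$$
Since $D/\omega$ decreases in $\omega$, both $\omega\ell$ and $\omega^2\ell/D$ increase in $\omega$. The latter is the derivative of $\ell$ with respect to $1/\omega$, so $\ell$ is concave in $1/\omega$.

Suppose the generated distribution is $\mathcal N(0,A)$ in orthonormal coordinates on an $r$-dimensional subspace $S$. Give sample $i$ its projection $z_i$ onto $S$ and the mark ${\rm dist}(Y_i,S)/b$. By Pythagoras,
$$
bW_1=R+e,\qquad R=\frac bn\sum_i{\rm dist}(Y_i,S),\qquad e=\min_\pi\int\ell(z-\xi,\omega)\,d\pi\ge0. \tag{6}
$$
Here $\pi$ couples a uniformly chosen sample with $\xi\sim\mathcal N(0,A)$. We always write $u=z-\xi$, and $\langle\cdot\rangle_i$ denotes the conditional average under the optimal $\pi$ given sample $i$.

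If $A\succ0$, the $z_i$ are distinct and the marks are positive, then the optimal $\pi$ is unique. Indeed, the difference between two samples' costs is a nonconstant analytic function of $\xi$, so ties have measure zero. Wherever $e$ is differentiable in a parameter, its derivative may be computed with $\pi$ held fixed.

For $B\in\mathbb R^{(d-r)\times r}$ and symmetric $H\in\mathbb R^{r\times r}$ with $|H|\le\frac12$, set
$$
O_B=\exp\begin{pmatrix}0&B^T\\-B&0\end{pmatrix},\qquad A_H=(I+H)\Lambda(I+H),\qquad K(B,H)=O_B^T\begin{pmatrix}A_H&0\\0&0\end{pmatrix}O_B .
$$
Let $R(B)$ and $e(B,H)$ be the terms in (6) for the generated covariance $K(B,H)$. They are computed from the rotated samples $(z_i,v_i)=O_BY_i$.

Very large dimensions admit a direct argument.

**Lemma 1.** *If $d>n^{1-1/(2s)}$, then $|\hat K_{\rm W}-\hat K_{\rm P}|=o_P(\delta)$.*

*Proof.* See Section IV-A.

In that range $\tau_n=o(\delta)$, so Theorem 1 holds. In parts (b)–(d) we therefore assume $d\le n^{1-1/(2s)}$. Put $\beta=n^{-1/(10s)}$, and note that $\rho+\varepsilon=o(\beta)$.

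**(b) The subspace.** Let
$$
\Xi=\frac1n\sum_i\frac{V_iZ_i^T}{\omega_i},\qquad m_k=\frac{\mathbb E[V_k^2/\omega]}{\lambda_k},
$$
where $V_i$ is the $i$th sample of $V$ and $V_k$ is the $k$th coordinate of $V$. Then $\mathbb E|\Xi|^2\lesssim\delta^2$. By Cauchy–Schwarz, $m_k\asymp1$ and $|m_k-1|\lesssim d^{-1/2}$.

**Lemma 2.** *With probability tending to one, $\hat K_{\rm W}=K(\hat B,\hat H)$ with $|\hat B|+|\hat H|=o_P(\beta)$. Uniformly over $|B|\le\beta$,*
$$
R(B)-R(0)=-{\rm tr}\,\Xi^TB+\frac12\sum_{j\le r<k}(\lambda_j-\lambda_k)m_kB_{kj}^2+o_P(1)|B|^2 .
$$

**Lemma 3.** *Uniformly over $|B|,|H|\le\beta$, we have $|e(B,H)-e(0,H)|\le o_P(1)(|B|^2+\delta^2)$.*

*Proofs.* See Sections IV-B and IV-C.

The quadratic function in Lemma 2 is minimized at $B^*_{kj}=\Xi_{kj}/((\lambda_j-\lambda_k)m_k)$, and $|B^*|=O_P(\delta)$. Comparing $(\hat B,\hat H)$ with $(B^*,\hat H)$ gives $|\hat B-B^*|^2\le o_P(1)(|\hat B|^2+\delta^2)$. Hence
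$$
\hat B=B^*+o_P(\delta). \tag{7}
$$
Comparing $(\hat B,\hat H)$ with $(\hat B,H)$ and using Lemma 3 again,
$$
e(0,\hat H)\le\inf_{|H|\le\beta}e(0,H)+o_P(\delta^2). \tag{8}
$$

**(c) The covariance within the subspace.** Put $\varepsilon_H=\varepsilon+|H|$ and
$$
q(H)=\tfrac12{\rm tr}\,H\Lambda H-\tfrac12{\rm tr}\,H(\bar\Lambda-\Lambda-\tau_nI),\qquad N(H)=e(0,H)-e(0,0)-q(H).
$$
The next lemma is the central estimate.

**Lemma 4.** *For deterministic $|H|\le\frac12$,*
$$
\mathbb E|N(H)|\lesssim|H|\varepsilon_H^2+\varepsilon_H\sqrt{|H|/n}.
$$
*If $r\ge5$ and $d\to\infty$, then for each fixed $M$ we have $\mathbb E|N(H)|=o(\varepsilon^4)$ uniformly over $|H|\le M\varepsilon^2$.*

*Proof.* See Section IV-D.

The minimizer $H^*$ of $q$ solves $H^*\Lambda+\Lambda H^*=\bar\Lambda-\Lambda-\tau_nI$, so $|H^*|=O_P(\rho)$.

To apply Lemma 4 at the random point $\hat H$, write $\xi=(I+H)\xi_0$ with $\xi_0\sim\mathcal N(0,\Lambda)$. For any coupling of the samples with $\xi_0$, the Hessian of the cost in $H$ is at most $\int|\xi_0|^2/\omega\lesssim T$. Hence $e(0,H)-CT|H|^2$ is concave.

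Let $\mathcal X(t)$ be $t^{-2}$ times the average of $|N|$ over the ball $\{|H|\le t\}$, which has dimension $r'=r(r+1)/2$. Suppose $2\max(|\hat H|,|H^*|)\le t\le\beta$ and $0<\theta\le\frac12$, and consider the balls of radius $\theta t$ about $\hat H$ and $H^*$. By Jensen's inequality and (8), the average of $e(0,\cdot)$ over the first ball exceeds its average over the second by at most $CT\theta^2t^2+o_P(\delta^2)$. The two averages of $q$ differ by $q(\hat H)-q(H^*)\gtrsim|\hat H-H^*|^2$. Therefore
$$
|\hat H-H^*|^2\lesssim t^2\big(T\theta^2+\theta^{-r'}\mathcal X(t)\big)+o_P(\delta^2). \tag{9}
$$

For $t\ge n^{-1/2}$, Lemma 4 gives $\mathbb E\mathcal X(t)\lesssim x+\sqrt x$ with $x=\varepsilon^2/t+t$. Since $\varepsilon^2\le\rho$, the sum of these bounds over the radii $t=2^jM\rho\le\beta$, $j\geq0$, is $O(M^{-1/2}+\beta^{1/2})$.

If $|\hat H|>M\rho\ge2|H^*|$, choose such a radius in $[2|\hat H|,4|\hat H|)$. The left side of (9) is then at least $t^2/64$. Taking first $\theta$ small and then $M$ large makes the probability of this event arbitrarily small. Thus $|\hat H|=O_P(\rho)$.

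Now suppose that $d\to\infty$ or $r\le3$. Then $\mathbb E\mathcal X(M\rho)\to0$ for each fixed $M$. Along a subsequence with $\varepsilon^2=o(\rho)$, this follows from the bound just used. Along a subsequence with $\rho\asymp\varepsilon^2$, we must have $r\ge5$ and $d\to\infty$, so the second part of Lemma 4 applies. Taking $t=M\rho$ and $\theta$ small in (9) gives $\hat H=H^*+o_P(\rho)$. That is,
$$
A_{\hat H}=\bar\Lambda-\tau_nI+o_P(\rho)\qquad\text{if }d\to\infty\text{ or }r\le3. \tag{10}
$$

**(d) Comparison with PCA.** Expanding $O_{\hat B}$ gives
$$
\hat K_{\rm W}=\begin{pmatrix}A_{\hat H}&\Lambda\hat B^T\\ \hat B\Lambda&0\end{pmatrix}+O_P(\delta\rho).
$$
We have $\mathbb E|\Xi-\frac1n\sum_iV_iZ_i^T|^2=n^{-1}b^2\,{\rm Var}(\omega)\,{\rm tr}\Lambda\lesssim1/n$. Together with $|m_k-1|\lesssim d^{-1/2}$, this shows $|B^*-B_{\rm P}|=O_P(n^{-1/2})$, which is $o_P(\delta)$ if $d\to\infty$. Also $\tau_n|\hat P-P|=o_P(\rho)$. Theorem 1 now follows from (2), (7) and (10).

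For fixed $d$, the matrices $B^*$ and $B_{\rm P}$ are averages of centered i.i.d. matrices. Entries in different positions are uncorrelated by sign symmetry. The $(k,j)$ entries of $\sqrt nB^*\Lambda$ and $\sqrt nB_{\rm P}\Lambda$ have variances $\nu_k\sigma_{kj}^2$ and $\sigma_{kj}^2$, and covariance $\sigma_{kj}^2$. Cauchy–Schwarz gives $\nu_k>1$, because $|V|$ is not constant. The central limit theorem, (7), (10) and $|\hat H|=O_P(\rho)$ prove Theorem 2. The same argument works when $d$ is fixed and $K$ converges.

For the corollary, recall that the denominator has exact order $\delta$. A subsequence with bounded $d$ has a further subsequence with $d$ fixed and $K$ convergent. On it, the ratio does not tend to zero. If $d\to\infty$, Theorem 1 shows that the numerator is $\sqrt r\,\tau_n+o_P(\rho)$. This is $o_P(\delta)$ exactly when $n^{-2/r}=o(\delta)$. ∎

The proofs of the lemmas use a theorem of Ledoux and Zhu [12, Theorem 1]. For the standard Gaussian on $\mathbb R^s$, $s\ge3$, and its empirical measure,
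$$
\mathbb EW_p^p\lesssim n^{-p/s}\qquad(1\le p<s). \tag{11}
$$
This bound passes to Lipschitz images. In particular, it holds for $\mathcal N(0,\Lambda)$ and the empirical measure $\mu_n$ of $Z_1,\dots,Z_n$. A coupling chosen using only the $Z_i$ is independent of the marks, so (4) and (5) give $\mathbb E\,e(0,0)\lesssim\varepsilon^2$.

We also record a consequence of (5) and Cauchy–Schwarz. For the optimal coupling in (6),
$$
\Big(\int|u|\,d\pi\Big)^2\le \frac eb\Big(\frac2n\sum_i|Y_i|+\int|u|\,d\pi\Big). \tag{12}
$$

### A. Proof of Lemma 1

Let $a=\sqrt{{\rm tr}K}$. With probability tending to one, $\|\bar K\|\lesssim1$, the $r$th gap of $\bar K$ is at least $1/(2\kappa)$, and $\max_i\big||Y_i|/a-1\big|\lesssim\sqrt{\log n/d}$.

For a generator $G$, let $P'$ project onto an $r$-dimensional subspace containing its range. Comparing $\hat G$ with $G=0$ in (6) gives $e\le\frac bn\sum_i|P'Y_i|^2/|Y_i|\lesssim1$. By (12), $|\hat G|\lesssim1$.

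Take any $|G|\lesssim1$ and any coupling of $y\sim\mathbb P_n$ with $\xi=GX$. Put $x=|\xi|^2-2y^T\xi$. Then
$$
0\le\frac{x}{2|y|}-\big(|y-\xi|-|y|\big)=\frac{(|y-\xi|-|y|)^2}{2|y|}\le\frac{|x||\xi|}{2|y|^2}.
$$
Since $y^T\xi=(P'y)^T\xi$, the integrals of $|x|$ and $|x||\xi|$ are $O(1)$. Hence, uniformly in such $G$,
$$
2a\Big(W_1-\frac1n\sum_i|Y_i|\Big)=W_2^2-{\rm tr}\bar K+O\big(\sqrt{\log n/d}\big).
$$
Pythagoras and a comparison of second moments give
$$
W_2^2\ge{\rm tr}\,\bar K(I-P')+c\,|P'\bar KP'-GG^T|^2 .
$$

The law of the $n\times d$ data matrix is invariant under rotations of $\mathbb R^n$. Its whitened principal scores are therefore distributed, up to column signs, as $\mathbf X(\mathbf X^T\mathbf X/n)^{-1/2}$ for a standard Gaussian $n\times r$ matrix $\mathbf X$. By (11), the PCA generator has $W_2^2={\rm tr}\,\bar K(I-\hat P)+O_P(\varepsilon^2)$. Optimality of $\hat G$ now gives
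$$
{\rm tr}\,\bar K(\hat P-P')+c\,|P'\bar KP'-\hat K_{\rm W}|^2=O_P\big(\varepsilon^2+\sqrt{\log n/d}\big)=o_P(\delta^2).
$$
Inequality (3) for $\bar K$ finishes the proof. ∎

### B. Proof of Lemma 2

*Localization.* Let $S$ have dimension $r$ and projector $P_S$. Then ${\rm dist}(Y,S)^2$ has the law of $\sum_{k>r}\lambda'_k\zeta_k^2$, where $\zeta$ is standard Gaussian and the $\lambda'_k$ are the eigenvalues of $K$ compressed to $S^\perp$. By interlacing, $\lambda_k\le\lambda'_k\le\kappa$. Rationalizing a difference of square roots and using (3),
$$
\mathbb ER(S)-\mathbb ER(0)\ge b\sum_{k>r}(\lambda'_k-\lambda_k)\,\mathbb E\frac{\zeta_k^2}{2\sqrt\kappa|\zeta|}\gtrsim{\rm tr}\,K(P-P_S)\gtrsim|P-P_S|^2 .
$$

The variable $b(|Y|-{\rm dist}(Y,S))$ lies between $0$ and $|P_SY|\cdot b|P_SY|/|Y|$. Both factors are sub-Gaussian with bounded norm. Bernstein's inequality on an $n^{-2}$-net of subspaces, of size $e^{Cd\log n}$, shows that $R(S)-R(0)$ is uniformly within $O_P(\delta\sqrt{\log n})$ of its mean.

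Compare the minimizer with $K(0,0)$. Its subspace and matching cost satisfy
$$
|P_S-P|^2+e=O_P(\varepsilon^2+\delta\sqrt{\log n})=o_P(\beta^2).
$$
Principal angles provide $\hat B$ with $|\hat B|=o_P(\beta)$. By (11) and (12), the generated law $\mathcal N(0,A)$ in the corresponding coordinates is within $o_P(\beta)$ of $\mathcal N(0,\Lambda)$ in $W_1$. Testing against the functions $\xi\mapsto|x^T\xi|$, $|x|=1$, gives $|A-\Lambda|=o_P(\beta)$. So $A=A_{\hat H}$ with $|\hat H|=o_P(\beta)$.

*A good event.* Put $t_0=\beta^{1/4}$, and call sample $i$ *bad* if $\omega_i<2t_0$. With probability tending to one,
$$
\begin{gathered}
\|\bar K\|\lesssim1,\qquad\max_i|Y_i|\lesssim b\sqrt{\log n},\qquad W_2(\mu_n,\mathcal N(0,\Lambda))\le\beta,\\
\frac dn\sum_{i\text{ bad}}\Big(1+\frac1{\omega_i}\Big)\le t_0,\qquad \max_{|J|\le3d}\Big\|\sum_{i\in J}Y_iY_i^T\Big\|\lesssim d\log n .
\end{gathered}\tag{13}
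$$
The fourth quantity has mean $O(t_0^{5/2})$, by (4) and Cauchy–Schwarz. The fifth bound is a union bound for Gaussian submatrices. On this event, a sample that is not bad keeps a mark of at least $t_0$ after any rotation $O_B$ with $|B|\le\beta$.

*Expansion.* Along $(z,v)=O_{tB}Y$, we have $\dot z=B^Tv$ and $\dot v=-Bz$. The speed $w=(|B^Tv|^2+|Bz|^2)^{1/2}$ is constant in $t$ and at most $|B||Y|$. On (13), $\frac1n\sum_i w_i^2\lesssim|B|^2$. With $\hat v=v/|v|$ and $\omega=|v|/b$, the function $y(t)=b|v|$ satisfies
$$
y'=-\frac{v^TBz}\omega,\qquad y''=\frac{|Bz|^2-|B^Tv|^2-(\hat v^TBz)^2}\omega,\qquad |y'''|\lesssim w^2\Big(\frac{|B|}\omega+\frac w{b\omega^2}\Big).
$$
The samples that are not bad therefore contribute a Taylor remainder $O(|B|^2\beta t_0^{-2}\sqrt{\log n})$.

For a bad sample, both $|y(1)-y(0)-y'(0)|$ and $|y''(0)|$ are $O(|B|^2|Y|^2/\omega)$, because $0\le|V+x|-|V|-\hat V^Tx\le|x|^2/(2|V|)$. These samples contribute $O(|B|^2t_0\log n)$. Both contributions are $o(|B|^2)$.

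The average of $y''(0)$ is a quadratic form in $B$, built from the sample second-moment matrices of the three vectors $Z/\sqrt\omega$, $V/\sqrt\omega$ and $\hat V\otimes Z/\sqrt\omega$. Each such vector $x$ satisfies $\|\mathbb Exx^T\|\lesssim1$ and $\mathbb E\max_i|x_i|^2\lesssim\sqrt n+d\log n$. Rudelson's inequality [16, Theorem 5.48] bounds the expected operator-norm error by $C(\sqrt\eta+\eta)$, where $\eta=n^{-1}\log n\;\mathbb E\max_i|x_i|^2\to0$.

Finally, $\mathbb Ey''(0)$ is diagonal in the entries of $B$, by sign symmetry. The coefficient of $B_{kj}^2$ is $\lambda_j\mathbb E[(1-\hat V_k^2)/\omega]-\lambda_km_k$. Gaussian integration by parts gives $\mathbb E[(1-\hat V_k^2)/\omega]=m_k$. ∎

### C. Proof of Lemma 3

We first show that the gradient of $e$ is small on (13). For $|B|,|H|\le\beta$, there is a coupling with $\int|u|^2\lesssim\beta^2$. By (5), $\ell\le|u|^2/t_0+t_0b^2\mathbf 1_{\rm bad}$, so $e(B,H)\lesssim t_0^2$. Also $\ell/D\le\ell/t_0+b^2\mathbf 1_{\rm bad}$. Writing $h_i^2=2\langle\ell/D\rangle_i$, we obtain
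$$
\sum_ih_i^2\lesssim nt_0. \tag{14}
$$

Fix $B$, $H$ and $t\in[0,1]$, and let $(z_i,v_i)=O_{tB}Y_i$. Where it exists,
$$
\frac d{dt}e(tB,H)=\frac1n\sum_ia_i,\qquad a_i=\langle g\rangle_i^TB^Tv_i+\frac{\langle\ell/D\rangle_i}b\,\hat v_i^TBz_i .
$$
By (5), $|a_i|\le h_iw_i$.

Condition on all the $z_i$ and all the unordered pairs $\{v_i,-v_i\}$. This determines the coupling, and $a_i$ is odd in $v_i$. The remaining signs are independent. The mean of sign $i$ has modulus $|\tanh(z_i^TLv_i)|\le|z_i||Lv_i|$, where $L$ is the off-diagonal block of $O_{tB}K^{-1}O_{tB}^T$. Note that $|L|\lesssim|B|$.

Let $J$ collect the indices of the $d$ largest values of each of $w_i$, $|z_i|$ and $|Lv_i|$. Each of these quantities is the norm of a fixed linear function of $Y_i$. The last bound in (13) thus gives
$$
\sum_{i\in J}w_i^2\lesssim|B|^2d\log n,\qquad w_i+|Lv_i|+|B||z_i|\lesssim|B|\sqrt{\log n}\quad(i\notin J). \tag{15}
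$$
Conditions (14) and (15) do not depend on the signs. When they hold:

- $\sum_{i\in J}|a_i|\lesssim|B|\sqrt{nt_0d\log n}$, by Cauchy–Schwarz.
- The conditional mean of $\sum_{i\notin J}a_i$ is $O(n\sqrt{t_0}\,|B|^2\log^{3/2}n)$.
- By Hoeffding's inequality, that sum is within $C|B|\sqrt{nt_0d}\,\log^{3/2}n$ of its mean, except with conditional probability $2e^{-d\log^2n}$.

So the probability that (13) holds but
$$
\Big|\frac1n\sum_ia_i\Big|>C\sqrt{t_0}\,\log^{3/2}n\;|B|(|B|+\delta)
$$
is at most $2e^{-d\log^2n}$.

Take an $n^{-10}$-net of pairs $(B,H)$, of size $e^{Cd\log n}$. By Fubini and Markov, with probability tending to one the exceptional values of $t$ have measure at most $n^{-10}$ at every net point. On (13), $e$ is $O(n)$-Lipschitz in $(B,H)$. Integrating in $t$ and passing from the net to all pairs adds an error $O(n^{-9})=o(\delta^2)$. Since $\sqrt{t_0}\log^{3/2}n\to0$, the lemma follows. ∎

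### D. Proof of Lemma 4

From here on $B=0$, so the marks are independent of the $Z_i$. We need two properties of the optimal coupling $\pi$ for $e(0,H)$. Put $\Omega=1+|z|+|\xi|+\omega$. The symbol $\eta_d$ denotes a bounded quantity that tends to zero as $d\to\infty$, uniformly in $n$, $K$ and $H$.

**Lemma 5.** *For $|H|\le\frac12$ and every fixed integer $j\ge0$,*
$$
\mathbb E\int\Omega^j\ell\,d\pi\lesssim\varepsilon_H^2,\qquad \mathbb E\int|\omega-1|\,\Omega^j\ell\,d\pi\le\eta_d\,\varepsilon_H^2 .
$$

**Lemma 6.** *If $r\ge5$, $d\to\infty$ and $|H|=o(\varepsilon)$, then $\mathbb E\big|\int uu^Td\pi-\tau_nI\big|=o(\varepsilon^2)$.*

*Proofs.* See Sections IV-E and IV-F.

*An identity for the derivative.* Let $H_t=H(I+tH)^{-1}$, and let $\pi_t$ be optimal for $e(0,tH)$. For almost every $t$,
$$
\frac d{dt}e(0,tH)=-\int g^TH_t\xi\,d\pi_t.
$$
The marginals of $\pi_t$ give
$$
\tfrac12{\rm tr}\,H_t(\bar\Lambda-A_{tH})=\int\big(u^TH_tz-\tfrac12u^TH_tu\big)\,d\pi_t.
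$$
Substituting $\xi=z-u$ and $u=Dg$, we get
$$
\frac d{dt}e(0,tH)=\tfrac12{\rm tr}\,H_t(A_{tH}-\bar\Lambda)+\int(\omega-1)g^TH_tz\,d\pi_t+\Gamma_t, \tag{16}
$$
where
$$
\Gamma_t=\frac12\int u^TH_tu\,d\pi_t+\int\Big[\frac{1-D}D\,u^TH_tu+(D-\omega)g^TH_tz\Big]d\pi_t .
$$
By (5), the bracket has modulus at most $C|H|(|\omega-1|+\Omega/b)\ell$. Also $|u|^2\lesssim\Omega\ell$.

Put $\Gamma=\int_0^1\Gamma_t\,dt-\frac12\tau_n{\rm tr}H$. Lemma 5 gives $\mathbb E|\Gamma|\lesssim|H|\varepsilon_H^2$. In the setting of the second assertion of Lemma 4, Lemmas 5 and 6 give $\mathbb E|\Gamma|=o(\varepsilon^4)$. This is uniform in $H$, because Lemma 6 holds along every sequence with $|H|=o(\varepsilon)$.

Define
$$
\tilde N=e(0,H)-e(0,0)-\frac12\int_0^1{\rm tr}\,H_t(A_{tH}-\bar\Lambda)\,dt-\frac12\tau_n{\rm tr}H .
$$
Since $\int_0^1H_t\,dt=\log(I+H)$, Taylor expansion gives $\mathbb E|\tilde N-N(H)|\lesssim|H|^3+|H|^2n^{-1/2}$. This is within both claimed bounds. Integrating (16),
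$$
\tilde N=\Gamma+\frac1n\sum_iS_i,\qquad S_i=(\omega_i-1)\int_0^1Z_i^TH_t\langle g\rangle_i\,dt .
$$
A single $S_i$ is only bounded by order $|H|\varepsilon_H$, so we need cancellation in the sum.

*Varying one sample.* Let $\mathbb E_1$ denote expectation over $Y_1$ alone. For fixed $t$, regard $F(z,\omega)=n\,e(0,tH)$ as a function of the first sample. Almost everywhere, $\nabla_zF=\langle g\rangle_1$ and $\partial_\omega F=-\langle\ell/D\rangle_1$.

As a minimum of concave functions, $F$ is concave in $1/\omega$. Thus $\omega^2\langle\ell/D\rangle_1$ is nondecreasing in $\omega$. For fixed $z$, Chebyshev's association inequality gives
$$
\mathbb E_\omega\langle\ell/D\rangle_1\le\mathbb E\omega^{-2}\cdot\mathbb E_\omega\big[\omega^2\langle\ell/D\rangle_1\big]\lesssim\mathbb E_\omega\big[\omega\langle\ell\rangle_1\big].
$$
By exchangeability and Lemma 5, $\mathbb E[(1+|Z_1|^2)(1+\omega_1^2)\langle\ell/D\rangle_1]\lesssim\varepsilon_H^2$. By (5), the squared gradient of $F$ in $Y_1$ is at most $2\langle\ell/D\rangle_1$. This bounds $S_1$ directly, and the Gaussian Poincaré inequality bounds the dependence of $\tilde N$ on $Y_1$:
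$$
\|S_1\|_{L^2}\lesssim|H|\varepsilon_H,\qquad\|\tilde N-\mathbb E_1\tilde N\|_{L^2}\lesssim\varepsilon_H/n. \tag{17}
$$

Next, let $h(z)=z^TH_t\Lambda^{-1}z-{\rm tr}H_t$, and let $\omega'$ be an independent copy of $\omega$, also averaged by $\mathbb E_1$. Gaussian integration by parts and $\mathbb E\omega=1$ give
$$
\mathbb E_1\big[(\omega-1)Z^TH_t\nabla_zF\big]=\tfrac12\mathbb E_1\big[h(Z)(\omega-\omega')\big(F(Z,\omega)-F(Z,\omega')\big)\big].
$$
Since $\ell$ decreases and $\omega\ell$ increases in $\omega$, for $\omega'<\omega$ we have
$$
0\le F(z,\omega')-F(z,\omega)\le(\omega/\omega'-1)\langle\ell\rangle_1,
$$
with the last average taken at $(z,\omega)$. Moreover, $\mathbb E_{\omega'}[(\omega-\omega')^2/\omega']\lesssim(\omega-1)^2+1/d$. Lemma 5 now yields
$$
\mathbb E|\mathbb E_1S_1|\le\eta_d|H|\varepsilon_H^2. \tag{18}
$$

*Conclusion.* For $y>0$, let $\chi(x)=\max(-1,\min(1,x/y))$. Then $|x|\le y+x\chi(x)$. As $\tilde N$ is symmetric in the samples,
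$$
\begin{aligned}
\mathbb E|\tilde N|&\le y+\mathbb E|\Gamma|+\mathbb E[S_1\chi(\tilde N)]\\
&\le y+\mathbb E|\Gamma|+\mathbb E|\mathbb E_1S_1|+y^{-1}\|S_1\|_{L^2}\|\tilde N-\mathbb E_1\tilde N\|_{L^2}.
\end{aligned}
$$
The second line replaces $\chi(\tilde N)$ by $\chi(\mathbb E_1\tilde N)$, which does not depend on $Y_1$. Take $y=\varepsilon_H\sqrt{|H|/n}$ and use (17) and (18). This proves the first assertion. For the second, $\eta_d\to0$ and $y=O(\varepsilon^2n^{-1/2})=o(\varepsilon^4)$, because $r\ge5$. ∎

### E. Proof of Lemma 5

Let $\gamma=\mathcal N(0,A_H)$. By Kantorovich duality, there are numbers $\psi_i$ and a function $f(\xi)=\max_i\{\psi_i-\ell(Z_i-\xi,\omega_i)\}$ such that $\psi-f\le\ell$ everywhere. Almost everywhere under $\pi$, we have $\psi-f=\ell$ and $\nabla f=g$. The function $f$ is $b$-Lipschitz, and we normalize it to have median zero under $\gamma$.

For comparison, let $\pi'$ be the $W_{2.95}$-optimal coupling of $\mu_n$ and $\gamma$. It is independent of the marks, and all moments of $u$ under $\mathbb E\pi'$ are bounded. So (11), (4), (5) and Hölder's inequality give
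$$
\mathbb E\int\big(|u|^{2k}+\ell^k\big)\,d\pi'\lesssim\varepsilon_H^{\min(2k,\,2.9)}\qquad(1\le k\le4). \tag{19}
$$

*Step 1: the potential is small in $L^p$ for some $p>2$.* This is one step of Moser's iteration [19]. Put $\theta=3/5$, $p=52/25$ and $\Theta(x)=x|x|^\theta$. For $y\ge0$,
$$
|x|^\theta y\lesssim\Theta(x+y)-\Theta(x)\lesssim|x|^\theta y+y^{1+\theta}.
$$
The integral of $\Theta(\psi)-\Theta(f)$ is the same under $\pi$ and $\pi'$. Hence
$$
\int|f|^\theta\ell\,d\pi\lesssim\|f\|_p^\theta\,\|\ell\|_{L^{52/37}(\pi')}+\int\ell^{1+\theta}d\pi' .
$$

Apply the Poincaré inequality in $L^{8/5}(\gamma)$ to $f|f|^{\theta/2}$, which has median zero. Since $|g|^2\le2\ell/\omega$, Hölder's inequality gives $\|f\|_p^{2+\theta}\lesssim T\int|f|^\theta\ell\,d\pi$. Therefore
$$
\|f\|_p^2\lesssim T\|\ell\|_{L^{52/37}(\pi')}+\Big(T\int\ell^{8/5}d\pi'\Big)^{10/13}.
$$
Take expectations, using Hölder, $\mathbb ET^4\lesssim1$ and (19). Since also $\psi\le f+\ell$ under $\pi'$, we obtain
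$$
\mathbb E\|f\|_{L^p(\gamma)}^2+\mathbb E\|\psi_+\|_{L^p(\mu_n)}^2\lesssim\varepsilon_H^2. \tag{20}
$$

*Step 2: weights in $z$ and $\xi$.* Let $\varphi(x)=(1+|x|^2)^j$, and put
$$
\Psi=\varphi(z)\psi-\varphi(\xi)f,\qquad \Delta=|\varphi(z)-\varphi(\xi)|\,(|f|+\psi_+).
$$
Under $\pi$, we have $\max(\varphi(z),\varphi(\xi))\,\ell\le\Psi+\Delta$. Under $\pi'$, we have $\Psi\le\varphi(z)\ell+\Delta$. The integral of $\Psi$ is the same under both couplings.

Now $|\varphi(z)-\varphi(\xi)|\lesssim|u|(\varphi(z)+\varphi(\xi))$. Bound the integrals of $\Delta$ by Hölder with exponents $p$, $2$ and $52$. The last factor is bounded by a constant outside an event whose probability is smaller than any power of $n$. That event contributes $O(1/n)$, because all the quantities involved have moments polynomial in $n$. With $\mathcal U^2=\mathbb E\int|u|^2d\pi<\infty$, (19) and (20) give
$$
\mathbb E\int(1+|z|+|\xi|)^{2j}\ell\,d\pi\lesssim\varepsilon_H^2+\varepsilon_H\,\mathcal U. \tag{21}
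$$

*Step 3: local oscillation of the potential.* For a set $\mathcal I$ of marks, let $p_{\mathcal I}$ be the fraction of samples with $\omega_i\in \mathcal I$. Let $\pi_{\mathcal I}$ be the $W_2$-optimal coupling of those samples, each of mass $1/n$, with $p_{\mathcal I}\gamma$. Put $E_{\mathcal I}=\int|u|^2(1+1/\omega)\,d\pi_{\mathcal I}$. Exchangeability, (11) and Hölder give
$$
\mathbb E[E_{\mathcal I}\mid\text{marks}]\lesssim(1+T)\,p_{\mathcal I}^{3/4}\,p_{\mathcal I}^{-2/3}\varepsilon_H^2=(1+T)\,p_{\mathcal I}^{1/12}\varepsilon_H^2. \tag{22}
$$

Let $\Phi(x)=\sup_\xi\{f(x)-f(\xi)-2|x-\xi|^2\}\ge0$. For every $x$, dual feasibility implies
$$
\psi_i\le f(x)-\Phi(x)+2|Z_i-x|^2\quad(\omega_i\ge\tfrac12),\qquad \psi_i\le f(x)+\frac{|Z_i-x|^2}{2\omega_i}\quad(\omega_i<\tfrac12).
$$
Integrate these against $\pi_{[1/2,\infty)}$ and $\pi_{(0,1/2)}$. Since $\frac1n\sum_i\psi_i-\int f\,d\gamma=e\ge0$,
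$$
p_{[1/2,\infty)}\int\Phi\,d\gamma\le2E_{[1/2,\infty)}+E_{(0,1/2)}.
$$
By Paley–Zygmund, $\Pr(\omega\ge\frac12)\ge2c$. The event $p_{[1/2,\infty)}<c$ has exponentially small probability, so it is negligible in both claims and we discard it. Thus
$$
\mathbb E\Big[\int\Phi\,d\gamma\;\Big|\;\text{marks}\Big]\lesssim(1+T)\varepsilon_H^2. \tag{23}
$$

For a ball $\mathcal B$ and $x\in\mathcal B$, define $\Phi_t(x)=\max_{\xi\in\mathcal B}\{f(x)-f(\xi)-|x-\xi|^2/(2t)\}$. We claim that
$$
\int_{\mathcal B}\Phi_t\,dx\le(4t)^{r+1}\int_{\mathcal B}\Phi\,dx\qquad(t\ge\tfrac14). \tag{24}
$$
This follows from the usual Jacobian bound for displacement interpolation [20]. The maximizer $\xi_t(x)$ is unique for almost every $x$ and is a monotone map. For $0<\alpha<1$, the map $x\mapsto x_\alpha=\alpha x+(1-\alpha)\xi_t(x)$ sends $\mathcal B$ into itself and has a $1/\alpha$-Lipschitz inverse. Convexity of $|\cdot|^2$ gives $\xi_{\alpha t}(x_\alpha)=\xi_t(x)$. Consequently,
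$$
\int_{\mathcal B}|x-\xi_{\alpha t}(x)|^2dx\ge\alpha^{r+2}\int_{\mathcal B}|x-\xi_t(x)|^2dx.
$$
Since $\Phi_t(x)=\int_0^t|x-\xi_v(x)|^2/(2v^2)\,dv$, it follows that $\int_{\mathcal B}\Phi_{\alpha t}\ge\alpha^{r+1}\int_{\mathcal B}\Phi_t$. As $\Phi_{1/4}\le\Phi$, this proves (24).

*Step 4: weights in the mark.* Let $k\ge1$ and $\mathcal I\subset(0,k]$, and let $\mathcal B$ be the centered ball of radius $2\sqrt k$. Take a point in the support of $\pi$ with $\omega\in \mathcal I$ and $|z|,|\xi|\le\sqrt k$. By (5), $|u|^2\le Ck\ell$. With $t=2Ck$, every $x\in\mathcal B$ satisfies
$$
\ell\le f(x)-f(\xi)+\frac{|z-x|^2}{2\omega}\le\Phi_t(x)+\frac\ell2+|z-x|^2\Big(\frac1t+\frac1{2\omega}\Big).
$$
If $x\notin\mathcal B$, then $|u|\le2|z-x|$, so $\ell\le2|z-x|^2/\omega$.

Average over $x$ according to $\pi_{\mathcal I}$, conditionally on the sample. On $\mathcal B$, the density of $\gamma$ lies between $e^{-Ck}$ and $C$. So (22)–(24) give
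$$
\mathbb E\int\mathbf 1\{\omega\in \mathcal I,\ |z|,|\xi|\le\sqrt k\}\,\ell\,d\pi\lesssim e^{Ck}\Pr(\omega\in \mathcal I)^{1/12}\varepsilon_H^2. \tag{25}
$$

Apply (25) to $\mathcal I=(k-1,k]$, which has probability at most $Ce^{-ck^2}$, multiply by $k^j$, and sum over $k$. On the region not covered, $\omega\le\max(|z|,|\xi|)^2$, so (21) applies. We obtain
$$
\mathbb E\int\Omega^j\ell\,d\pi\lesssim\varepsilon_H^2+\varepsilon_H\,\mathcal U.
$$
Because $|u|^2\lesssim\Omega\ell$, the case $j=1$ gives $\mathcal U\lesssim\varepsilon_H$. This proves the first claim.

For the second, split the integral into the region $|\omega-1|\le d^{-1/4}$, the region $\Omega>\sqrt k$, and the rest. Use the first claim on the first two regions. On the rest, use (25) and $\Pr(|\omega-1|>d^{-1/4})\lesssim d^{-1/2}$. The total is at most
$$
C\big(d^{-1/4}+k^{-1/2}+e^{Ck}d^{-1/24}\big)\varepsilon_H^2.
$$
Let $k\to\infty$ slowly with $d$. ∎

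### F. Proof of Lemma 6

For a nondegenerate Gaussian $\gamma$ on $\mathbb R^r$, $r\ge5$, with density $\varrho$ and empirical measure $\gamma_n$, we need
$$
n^{2/r}W_2^2(\gamma_n,\gamma)\to\mathsf c_r\int\varrho^{1-2/r}\quad\text{in }L^1. \tag{26}
$$
By [13, Theorem 2(ii)], the upper limit of the expectations is at most the right side. So it suffices to prove the matching lower bound in probability. Sharpness of such bounds was conjectured in [13] and is the subject of the recent works [14], [15]. We claim no novelty for (26), and include a proof of the form we need.

Fix a cube $Q$ aligned with the principal axes of $\gamma$. Let $\mu=\gamma_n|_Q$ and $\nu=a\gamma|_Q$, where $a=1+O_P(n^{-1/2})$ equalizes the masses. Take optimal potentials $\psi(z)-f(\xi)\le|z-\xi|^2$ for $\mu$ and $\nu$, with $\int f\,d\nu=0$. Let $\pi'$ be the $W_4$-optimal coupling of $\mu$ and $\nu$.

The conditional law $\gamma(\cdot\mid Q)$ is a Lipschitz image of a Gaussian. So (11) gives $W_4(\mu,\nu)=O_P(\varepsilon)$, and hence $\|\nabla f\|_{L^2(\nu)}=O_P(\varepsilon)$. For each smooth $h$, Taylor's formula gives
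$$
\int\nabla f\cdot\nabla h\,d\nu=2\int h\,d(\mu-\nu)+O_P(\varepsilon^2)=o_P(\varepsilon).
$$
Compactness of the embedding $H^1(Q)\subset L^2(Q)$ therefore gives $\|f\|_{L^2(\nu)}=o_P(\varepsilon)$. Since $\psi\le f+|u|^2$ under $\pi'$, also $\|\psi_+\|_{L^2(\mu)}=o_P(\varepsilon)$.

Extend $\psi$ and $f$ by zero outside $Q$. For a Lipschitz function $0\le\chi\le1$ vanishing outside $Q$,
$$
\chi(z)\psi(z)-\chi(\xi)f(\xi)\le\chi(z)|u|^2+{\rm Lip}(\chi)\,|u|\,\big(\psi_+(z)+|f(\xi)|\big).
$$
Integrate this against the $W_2$-optimal coupling $\pi^*$ of $\gamma_n$ and $\gamma$. Integrate the same inequality for $1-\chi$, valid on $Q\times Q$, against $\pi'$. Adding the two,
$$
W_2^2(\mu,\nu)\le\int_{z\in Q}|u|^2d\pi^*+\mu(\chi<1)^{1/2}\,W_4^2(\mu,\nu)+o_P(\varepsilon^2).
$$
Taking $\chi$ close to $\mathbf 1_Q$ makes the middle term an arbitrarily small multiple of $\varepsilon^2$ in probability.

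Suppose $Q$ has side $l$ and lies in a fixed bounded set. Then $\gamma(\cdot\mid Q)$ is the image of the uniform law on $Q$ under a coordinatewise map with bi-Lipschitz constant $1+O(l)$. Also, $W_2(U_n,U)$ has variance $O(1/n)$ by the Poincaré inequality, so the limit defining $\mathsf c_r$ holds in probability. Hence
$$
W_2^2(\mu,\nu)\ge\big(1-O(l)-o_P(1)\big)\,\mathsf c_r\,l^2\,\gamma(Q)^{1-2/r}n^{-2/r}.
$$
Sum over a fine grid covering a large box. These Riemann sums give the lower bound, proving (26).

For covariance $A$, the integral in (26) equals $2\pi(\frac r{r-2})^{r/2}(\det A)^{1/r}$. A linear change of variables shows that the convergence is locally uniform in $A$.

Return to the coupling $\pi$ of the lemma. As $|H|=o(\varepsilon)$, applying (26) after the map $M^{1/2}$ gives, for every fixed $M\succ0$,
$$
\int u^TMu\,d\pi\ge r\tau_n(\det M)^{1/r}-o_P(\varepsilon^2). \tag{27}
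$$
On the other hand, $|u|^2=(D+\omega)\ell$, and $\mathbb E\omega^{-1}\to1$ as $d\to\infty$. By Lemma 5 and (26),
$$
\mathbb E\int|u|^2d\pi=2\,\mathbb Ee(0,H)+o(\varepsilon^2)\le\mathbb E\omega^{-1}\cdot\mathbb EW_2^2\big(\mu_n,\mathcal N(0,A_H)\big)+o(\varepsilon^2)=r\tau_n+o(\varepsilon^2).
$$
Together with (27) for $M=I$, this shows that $\int|u|^2d\pi-r\tau_n$ is $o(\varepsilon^2)$ in $L^1$.

Now take $M=I\pm\theta L$ in (27), with $L$ symmetric and $\theta$ small. We get
$$
\Big|\int u^TLu\,d\pi-\tau_n{\rm tr}L\Big|\le C\theta|L|^2\varepsilon^2+o_P(\varepsilon^2).
$$
Letting $\theta\to0$ proves the lemma in probability. The entries of $\int uu^Td\pi$ are dominated by its trace, so the convergence also holds in $L^1$. ∎

## V. Discussion

WGAN departs from empirical PCA in two ways. First, it weights each sample by the inverse of its distance to the learned subspace, which inflates the variance by the factors $\nu_k$. If the last $m=d-r$ eigenvalues are equal, then
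$$
\nu_k=\frac{m\,\Gamma(m/2)^2}{2\,\Gamma((m+1)/2)^2}=1+\frac1{2m}+O(m^{-2}).
$$
For $m=24$ the inflation is about two percent, so it is easily missed in a simulation.

Second, WGAN fits a continuous law to $n$ points in $r$ dimensions, which lowers each eigenvalue by $\tau_n$. For $d\to\infty$, Theorem 1 and (2) give the total error:
$$
|\hat K_{\rm W}-K_r|^2=(1+o_P(1))\big(|\hat K_{\rm P}-K_r|^2+r\tau_n^2\big).
$$
The data dimension thus enters only through the parametric term $d/n$. The slow term is governed by the latent dimension.

Our results concern global minimizers, fixed $r$ and $d-r\ge5$, and they use the exact generated distribution. When $d$ is fixed and $r\ge5$, we prove the upper bound $n^{-2/r}$ for the eigenvalue error but not a matching lower bound. In that case the marks do not concentrate, and the term bounded in (18) may contribute to the leading constant.

## VI. Conclusion

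We resolved the finite-sample conjecture of [4] under (1). It fails as an identity, and it holds to first order if and only if $d\gg\max(1,n^{1-4/r})$. In growing dimension, WGAN performs empirical PCA with an explicit soft threshold. Three questions remain: (1) the bias constant for fixed $d$; (2) the behavior when $r$ grows with $n$; and (3) an analogous expansion for nonlinear generators fitted to noisy data near a manifold.
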